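# Sampling Limits for Eigenvalue Estimation in Continuous-Time Directed Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many output samples determine the observable eigenvalues of every weighted, directed network of $n$ continuous-time integrators. The sampling times are fixed in advance, and neither the weights nor the initial condition is restricted. The method of Hayhoe, Barreras and Preciado uses $2n$ samples. We show that, for $n\ge2$ and almost every choice of times, the threshold is exactly $4n-1$. We then ask whether rational relations among the times can lower it. If the times are integer combinations of periods whose ratios to the first period are algebraically independent, such as $1$ and $\pi$, then $(7/2-o(1))n$ samples are necessary. If, in addition, only $o(n)$ times lie on any one uniform grid, then $(4-o(1))n$ are necessary. With no assumption on the times we obtain $(3-o(1))n$.

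**Keywords:** multiagent networks; eigenvalue estimation; aliasing; nonuniform sampling; lower bounds

## 1. Introduction

The eigenvalues of a graph matrix govern consensus, synchronization and spreading on a network, and they must often be inferred from a few measurements (Mauroy and Hendrickx, 2017). Hayhoe, Barreras and Preciado (2020) recover the observable eigenvalues of a discrete-time network of $n$ agents from $2n$ scalar samples. Their Section 5 states the same count in continuous time, for any sampling period $\tau$, by taking logarithms of the numbers $e^{\lambda\tau}$. In a directed network, however, these numbers determine $\lambda$ only modulo $2\pi i/\tau$.

This is the aliasing problem (Phillips, 1973), and irregular sampling is the usual remedy. Cuyt and Lee (2020) combine shifted grids under a bandwidth bound. The recent preprint *What Time Reveals* (2027) removes the bandwidth bound by sampling at integer combinations of two incommensurate periods. Such designs lead to multivariate versions of Prony's method (Sauer, 2018).

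The closest result on the number of samples is due to Sontag (2002); see also Aeyels (1981). He proves that $2r+1$ random experiments suffice for an analytic model with $r$ parameters, which gives $4n+1$ in our setting. He shows sharpness for a specially constructed model. For linear networks, we know of no published lower bound beyond the parameter count $2n$.

In this paper we show that no choice of times restores the count $2n$ for large $n$. For almost every schedule, the exact threshold is $4n-1$ when $n\ge2$. Most of the work concerns times that satisfy many rational relations, where the phases of an aliased mode cannot be chosen independently. For two periods, say, each mode has only one extra free phase, however many samples are taken. Under the assumptions in the abstract, we still obtain the constants $7/2$ and $4$. We do not prove that $4n-1$ is optimal among all schedules.

Section 2 fixes notation. Section 3 treats rationally independent times, and Section 4 treats general schedules. Section 5 covers consensus networks and identical agents, Section 6 gives examples, and Section 7 concludes.

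## 2. Background and Notation

| Symbol | Meaning |
|---|---|
| $\mathcal T$, $m$ | finite set of sampling times (a *schedule*) and its size |
| grid | a set $\{t_0+k\tau:k\in\mathbb Z\}$ with $\tau>0$ |
| $g_J(\mathcal T)$ | largest number of times of $\mathcal T$ covered by $J$ grids |
| $\mathcal P_k$ | real polynomials in two variables of degree at most $k$ |
| $[u^k]F$ | coefficient of $u^k$ in the series $F$ |

We consider the network
$$\dot{\mathbf x}=G\mathbf x,\qquad \mathbf x(0)=\mathbf x_0,\qquad y=\mathbf c^\intercal\mathbf x,\tag{1}$$
with $G\in\mathbb R^{n\times n}$ and $\mathbf c,\mathbf x_0\in\mathbb R^n$ unknown. Its output is $y(t)=\sum_{\lambda\in\mathcal S}p_\lambda(t)e^{\lambda t}$ with nonzero polynomials $p_\lambda$. As in Hayhoe et al. (2020), we call $\mathcal S$ the set of observable eigenvalues.

**Definition 1.** A schedule is *identifying* if any two systems (1) whose outputs agree on it have the same set $\mathcal S$.

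This property is unchanged by shifting or rescaling time. A *real sum of $N$ exponentials* is a real-valued function $\sum_{j=1}^Na_je^{\lambda_jt}$. If $N\le n$, it is the output of (1) for a block-diagonal $G$.

**Lemma 2.** If a nonzero real sum of at most $2n-1$ exponentials vanishes on $\mathcal T$, then $\mathcal T$ is not identifying.

*Proof.* Keeping conjugate terms together, write the sum as $y-\tilde y$, where each part has at most $n$ terms and no exponent is shared. ∎

## 3. Rationally Independent Sampling Times

For symmetric $G$, any $2n$ distinct times suffice, since a nonzero sum of $2n$ exponentials with real exponents has fewer than $2n$ zeros (see Absil et al., 2024). For directed networks the count nearly doubles.

**Theorem 3.** Let $n\ge2$.

(a) Lebesgue-almost every schedule of $4n-1$ times is identifying.

(b) Suppose that $m\le4n-2$ and that the gaps between consecutive times are linearly independent over $\mathbb Q$. Then there are two systems (1), each with $n$ distinct observable eigenvalues, whose spectra are disjoint and whose outputs agree on $\mathcal T$.

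*Proof.* See Appendix A.2.

Part (a) is Sontag's argument, with two parameters removed by symmetry. Part (b) assigns a separate phase to each sampling time, which rational relations would prevent.

## 4. Lower Bounds for General Schedules

Every schedule lies in $\mathbb Z\tau_1+\dots+\mathbb Z\tau_r$ for some rationally independent *periods* $\tau_j$. We say that it has *generic periods* if they can be chosen with $\tau_2/\tau_1,\dots,\tau_r/\tau_1$ algebraically independent over $\mathbb Q$. This places no restriction on the integer pattern. In this case we rescale time so that $\tau_1,\dots,\tau_r$ are algebraically independent.

For any schedule, choose real $\delta_1,\dots,\delta_r$ algebraically independent over $\mathbb Q(\tau_1,\dots,\tau_r)$. Identify the time $t=\sum k_j\tau_j$ with the planar point
$$(t,\delta)=\Big(\sum k_j\tau_j,\ \sum k_j\delta_j\Big).$$
The determinant of two such vectors is a linear form in the $\delta_j$. It vanishes only if the two times are rationally dependent. Hence **collinear times lie on a common grid**. Let $\mathcal C$ be the finite set of slopes of lines through two points of $\mathcal T$.

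By Kronecker's theorem, each function $e^{i\eta\delta}$ with $\eta\in\mathbb R$ is a limit on $\mathcal T$ of functions $e^{i\omega t}$. The frequency $\omega$ need not depend continuously on $\eta$, so we hold $\eta$ fixed when solving equations. A *family of order $s$* is an expression
$$F_\theta(t,\delta)=\sum_{j=1}^sa_j(\theta)\,e^{\lambda_j(\theta)t+i\eta_j\delta}.\tag{2}$$
Here $\theta$ ranges over a compact set, $a_j$ and $\lambda_j$ are continuous and complex-valued, and the $\eta_j$ are real constants. A fixed involution of the indices must send $(a_j,\lambda_j,\eta_j)$ to $(\bar a_j,\bar\lambda_j,-\eta_j)$.

The family is *regular* if, after setting aside at most one fixed conjugate pair of terms, the following holds for every $\theta$. The remaining $a_j$ are nonzero, and for each $c\in\mathcal C$ the remaining numbers $\lambda_j+ic\eta_j$ are distinct. We call these the regular terms.

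**Definition 4.** A finite-dimensional space $\mathcal W$ of real polynomials *has cost $s$ on* $\mathcal R\subseteq\mathcal T$ if the following holds for every $\epsilon>0$. There is a regular family of order $s$, indexed by the unit ball of $\mathcal W$, with all $|\lambda_j|,|\eta_j|\le\epsilon$ and $|F_P-P|\le\epsilon$ on $\mathcal R$.

The next lemma supplies spaces whose dimension can approach twice their cost.

**Lemma 5.** Let $\mathcal R\subseteq\mathcal T$.

(i) For every $h\ge1$, the space $\mathcal P_{2h-2}$, of dimension $h(2h-1)$, has cost $h(h+1)$ on $\mathcal R$.

Now let $q$ be a real polynomial of degree $d\ge2$ that vanishes on $\mathcal R$. In (ii) and (iii), $\mathcal W$ contains no nonzero multiple of $q$.

(ii) For every $K>d$, some $\mathcal W\subseteq\mathcal P_{K-1}$ of dimension $d(K-d)$ has cost $\lceil d/2\rceil(K+1)$ on $\mathcal R$.

(iii) Suppose that $q$ contains the monomial $\delta^d$ and is not a polynomial in a single affine function. For every $K_0>d$ there is a bound $K_1$, depending only on $d$ and $K_0$, with the following property. For some $K\in[K_0,K_1]$, some $\mathcal W\subseteq\mathcal P_{2K-3}$ of dimension $d(2K-1-d)$ has cost $dK+2$ on $\mathcal R$.

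*Proof.* See Appendix A.3.

The count in (i) is the classical dimension of the space of derivatives of a general binary form of degree $2h-1$ (Iarrobino and Kanev, 1999). Our construction was suggested by the curvilinear approximation theorem of Briançon (1977), and it uses the Jacobi matrices of Gaussian quadrature (Golub and Welsch, 1969). We can now state the main result.

**Theorem 6.** For every $\varepsilon>0$ there are constants $J$ and $C$ with the following property. Let $\mathcal T$ be an identifying schedule of size $m$ for $n$ agents, and put $b=g_J(\mathcal T)$.

(a) We have $m-b\ge(2-\varepsilon)n-C$ and $m\ge(3-\varepsilon)n-C$.

(b) If $\mathcal T$ has generic periods, then $m+b/3\ge(4-\varepsilon)n-C$.

Consequently, every identifying schedule with generic periods satisfies
$$m\ge\Big(\frac72-\varepsilon\Big)n-C\qquad\text{and}\qquad m\ge(4-\varepsilon)n-\frac J3\,g_1(\mathcal T)-C.$$

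*Proof.* See Appendix A.5.

**Remark 7.** These bounds apply to every estimator, even with exact data. They are worst-case statements: the two networks and their initial conditions depend on the schedule, and their eigenvalues may be very large. If a bound on $\|G\|$ is known, $2n$ sufficiently fast uniform samples do suffice.

## 5. Consensus Networks and Identical Agents

### 5.1 Directed Consensus Networks

**Corollary 8.** Suppose that a schedule determines $\mathcal S$ for all $\mathbf c$, $\mathbf x_0$ and all dynamics $\dot{\mathbf x}=-L\mathbf x$, where $L$ is the Laplacian of a positively weighted directed graph on $n+1$ nodes. Then it is identifying for $n$ agents, so the lower bounds above apply to it.

*Proof.* Let the columns of $U$ be an orthonormal basis of $\mathbf 1^\perp\subset\mathbb R^{n+1}$, and set $-L=U(G-\kappa I)U^\intercal$. Its rows sum to zero, and its off-diagonal entries are positive for large $\kappa$. With $U\mathbf c$ and $U\mathbf x_0$, the output is $e^{-\kappa t}y(t)$. Use the same $\kappa$ for both systems in Definition 1. ∎

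### 5.2 Network of Identical Agents

In the identical-agent model of Hayhoe et al. (2020, Section 5.2), the output is $\nu(t)y(t)$. Here $y$ is the output of (1), and $\nu(t)=\boldsymbol\gamma^\intercal e^{At}\boldsymbol\beta$ is known.

**Corollary 9.** If $\nu\not\equiv0$, Theorems 3 and 6 hold for this model.

*Proof.* Equal samples of $y$ give equal samples of $\nu y$. Almost every schedule avoids the countably many zeros of $\nu$, and for such a schedule the converse also holds. ∎

## 6. Examples

*Two full grids.* The outputs $\cos\big((\pi/\tau_1\pm\pi/\tau_2)t\big)$ come from two-agent networks and agree on all of $\mathbb Z\tau_1\cup\mathbb Z\tau_2$. An example of this kind appears in *What Time Reveals* (2027).

*Completing a uniform record.* Suppose that we keep $2n$ uniform samples and add arbitrary further times. By Theorem 6(a), at least $(2-o(1))n$ must be added.

*Two clocks.* The schedule $\{k+\pi k^3:1\le k\le m\}$ has generic periods and at most three times on any grid. It therefore needs $m\ge(4-o(1))n$. Lemma 5(iii) is essential to our proof here, since part (ii) gives only the constant $3$ on a cubic.

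## 7. Conclusion

For almost every schedule and $n\ge2$, the observable spectra of continuous-time directed networks require exactly $4n-1$ samples. With generic periods, a designed pattern can save asymptotically at most one eighth of these. It saves no constant fraction unless a constant fraction of its times share a grid. Whether any schedule achieves such a saving remains open.

## Appendix A. Proofs

### A.1 Classical facts

**(K)** If $\tau_1,\dots,\tau_r$ are rationally independent, the vectors $(e^{i\omega\tau_j})_j$ with $\omega\ge\omega_0$ are dense in the torus, for every $\omega_0$ (Kronecker; see Hardy and Wright, Chapter 23).

**(H)** If $\det(\mu_{j+k})_{0\le j,k<K}=0$ for all large $K$, then $\sum\mu_kz^k$ is rational (Kronecker; see Salem, 1963).

**(P)** Consider a real constant-coefficient linear differential equation of order $N$, whose characteristic roots satisfy $|\operatorname{Im}\lambda|<\pi/\Delta$. Its real solutions interpolate arbitrary data at any $N$ or fewer points of an interval of length $\Delta$.

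Fact (P) follows from the factorization of Pólya (1922). Each real irreducible factor of the operator has a positive solution on the interval. The operator is therefore a product of $N$ real factors $d/dt-p(t)$. By Rolle's theorem, a nonzero solution has at most $N-1$ zeros.

### A.2 Proof of Theorem 3

(a) A nonzero difference $f$ of two outputs solves a real constant-coefficient equation of order $2n$. Multiplying $f$ by $ae^{\sigma t}$ preserves its zeros. We may thus assume that the characteristic roots sum to zero and that the initial data have unit norm. These functions are parametrized by a manifold $\mathcal M$ of dimension $4n-2$.

Each zero of $f$ has finite order. For fixed $k_1,\dots,k_m\ge0$, the conditions $f^{(k_j)}(t_j)=0\ne f^{(k_j+1)}(t_j)$ define a submanifold of $\mathcal M\times\mathbb R^m$ of dimension $4n-2$. For $m=4n-1$, its projection to $\mathbb R^m$ is null. Outside the countable union of these projections, equal samples imply equal outputs.

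(b) After shifting and enlarging $\mathcal T$, assume that it consists of $4n-2$ rationally independent times. For small $\omega_0>0$, put
$$v(t)=1+e^t+\sum_{j=1}^{n-2}\cos(j\omega_0t).$$
Varying its amplitudes and exponents gives real sums $v_\theta$ with $4n-4$ real parameters. Their tangent space $\mathcal V$ at $v$ contains $1$ and $t$. By (P), it restricts isomorphically to any $4n-4$ of the times.

Let $\chi$ equal $-1$ at two times and $1$ at the others. Then $1-\chi$ and $t(1-\chi)$ span the functions supported on those two times. Hence $\mathcal V+\operatorname{span}(\chi,t\chi)=\mathbb R^{\mathcal T}$.

For large $A$, choose $\phi:\mathcal T\to\mathbb R$ with $A\cos\phi=-v$ and $\operatorname{sign}(\sin\phi)=\chi$. Since $\sin\phi\to\chi$ as $A\to\infty$, the map
$$(\theta,\alpha,\beta)\mapsto\big(v_\theta(t)+A\cos(\phi(t)+\alpha+\beta t)\big)_{t\in\mathcal T}$$
has a zero with invertible Jacobian once $A$ is large. Fix such an $A$.

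By (K), we may replace $\phi(t)$ by $\omega t$, with $\omega$ arbitrarily large and an arbitrarily small error modulo $2\pi$. The zero persists. We obtain a sum that vanishes on $\mathcal T$, with two real exponents and $n-1$ conjugate pairs, all distinct and with nonzero amplitudes. For either parity of $n$, it splits as $y-\tilde y$ with $n$ terms in each real part. ∎

### A.3 Proof of Lemma 5

A *branch of length $s\ge2$* is a function
$$[u^{s-1}]\,A(u)e^{t\Lambda(u)+u\delta},$$
where $A$ and $\Lambda$ are power series. We may truncate both to degree $s-1$. The branch is the limit, as $\kappa\to0$, of the divided difference of $Ae^{t\Lambda+u\delta}$ at the points $u_k=i\kappa(k-\frac{s+1}2)$, $1\le k\le s$.

Consider a sum of real branches and conjugate pairs of branches, depending continuously on a compact parameter. It is then a uniform limit on $\mathcal T$ of families (2) whose order is the total length. These families are regular for small $\kappa$ provided that, for all parameters,
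$$A(0)\ne0,\qquad-\Lambda'(0)\notin\mathcal C,\qquad\text{the values }\Lambda(0)\text{ are distinct}.\tag{3}$$
Indeed, the exponents along slope $c$ are $\Lambda(u_k)+cu_k$. It therefore suffices to approximate by sums of branches that satisfy (3) and have small $\Lambda(0)$.

**Part (i).** Put $k=2h-1$. Given $Q=\sum Q_{lj}t^l\delta^j/(l!j!)\in\mathcal P_k$, let $\Gamma_l(u)=\sum_jQ_{lj}u^{k-l-j}$. Then
$$Q=[u^k]\,e^{u\delta}\sum_{l=0}^k\Gamma_l(u)\frac{(ut)^l}{l!}.\tag{4}$$
The values $\Gamma_l(0)$ encode the part of $Q$ of degree $k$.

For symmetric tridiagonal $h\times h$ matrices $M$, consider the map
$$(\alpha,M)\mapsto(\alpha\,\mathbf e_1^\intercal M^l\mathbf e_1)_{l=0}^k.$$
It is triangular in the variables $\alpha,M_{11},M_{12},M_{22},\dots$. Its Jacobian is invertible when $\alpha$ and all entries $M_{j,j+1}$ are nonzero.

Let $M_0$ have entries $1$ next to the diagonal and constant diagonal $a$, where $-a\notin\mathcal C$. Let $P_0$ be the form of degree $k$ with $\Gamma_l=\mathbf e_1^\intercal M_0^l\mathbf e_1$. Take $Q=P+\epsilon P_0$ with $P\in\mathcal P_{k-1}$. Local inversion gives real analytic germs $\alpha(u)$ and $M(u)$, continuous in $P$, with $\alpha(0)=\epsilon$ and $M(0)=M_0$. By (4),
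$$P+\epsilon P_0=[u^k]\,\alpha(u)e^{u\delta}\,\mathbf e_1^\intercal e^{tuM(u)}\mathbf e_1.$$

Replace $uM(u)$ by $\epsilon'\operatorname{diag}(1,\dots,h)+uM(u)$. For fixed $\epsilon$, the resulting error tends to zero uniformly as $\epsilon'\to0$. The new matrix has eigenvalues $\Lambda_j(u)=\epsilon'j+au+O(u^2)$. Since it is tridiagonal, the first entry of its $j$th normalized eigenvector vanishes to order exactly $j-1$ at $u=0$.

The $j$th term of the spectral expansion thus carries the factor $u^{2j-2}$, and is a branch of length $2h-2j+2$. These branches satisfy (3), and their lengths sum to $h(h+1)$.

**Part (ii).** Put $h=\lceil d/2\rceil$, and let $q^*$ be the leading form of $q$. We first choose $\ell_j=\delta+\xi_jt$ for $1\le j\le h$, with $-\xi_j\notin\mathcal C$. We require that, for each $k<K$, the forms $\ell_j^k$ and $kt\ell_j^{k-1}$ span the forms of degree $k$ modulo $q^*$.

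To see that this is possible, associate with each functional $\varphi$ on that quotient the polynomial $\xi\mapsto\varphi((\delta+\xi t)^k)$. This is injective, and its image has dimension at most $d$. Imposing a double zero at a generic point lowers the dimension by two, or to zero, because two independent polynomials have a nonzero Wronskian. So $h$ generic double zeros force $\varphi=0$.

Now consider
$$B=\sum_{j=1}^h[u^K]\,A_j(u)e^{u(\delta+\Xi_j(u)t)},\qquad A_j(0)=\epsilon,\quad\Xi_j(0)=\xi_j.$$
Its part of degree $k$ is $\frac1{k!}[u^{K-k}]\sum_jA_j(\delta+\Xi_jt)^k$. In particular, its top part is $\epsilon P_0$ for a fixed form $P_0$.

For $k<K$, the coefficients of $u^{K-k}$ in $A_j$ and $\Xi_j$ do not affect degrees above $k$. They enter degree $k$ linearly, through $\ell_j^k$ and $\epsilon kt\ell_j^{k-1}$. Given $P\in\mathcal P_{K-1}$, we can therefore solve successively for $k=K-1,\dots,0$, continuously in $P$, to obtain
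$$B\equiv P+\epsilon P_0\pmod q.$$
Multiplying the $j$th branch by $e^{\epsilon'jt}$, with $\epsilon'$ small, ensures (3). Finally, $\mathcal P_{K-1}$ modulo $q$ has dimension at least $d(K-d)$, so it contains a suitable $\mathcal W$.

**Part (iii).** A substitution $\delta\mapsto\delta-ct-c'$ preserves the notions above, with the slopes shifted accordingly. We may thus assume that
$$q=\delta^d+\sum_{j=2}^dq_j(t)\delta^{d-j},\qquad\deg q_j\le j.$$
By hypothesis some $q_j$ is nonconstant, so $\gamma=\max_j(\deg q_j)/j$ lies in $(0,1]$. Put $X=\epsilon t$ and $Y=\epsilon^\gamma\delta$. As $\epsilon\to0$, the polynomial $q^\epsilon(X,Y)=\epsilon^{\gamma d}q$ converges to
$$q^0=Y^d+\sum_{j=2}^d\beta_jX^{\gamma j}Y^{d-j}.$$
Here $\beta\ne0$, and $\beta_j=0$ unless $\gamma j$ is an integer.

Let $g(Y)=\cos Y+\sin Y$, and let $g^\epsilon(X,Y)$ be its remainder on division by $q^\epsilon$. This is a polynomial in $Y$ of degree less than $d$. By Hermite's integral formula, its coefficients are entire in $X$ and continuous in $\epsilon\ge0$, locally uniformly. The coefficient of $Y^{d-1}$ in $g^0$ is
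$$\psi(X)=\frac1{2\pi i}\oint\frac{g(Y)\,dY}{q^0(X,Y)}=\sum_{k\ge0}\frac{\pm h_kX^{\gamma k}}{(k+d-1)!},\qquad\sum_kh_kz^k=\frac1{1+\sum_j\beta_jz^j}.$$

*A nonsingular Hankel matrix.* Put $\mu_l=(d-1)!\,\psi^{(l)}(0)$ and $\rho=\limsup|h_k|^{1/k}\in(0,\infty)$. The last denominator has no linear term, so its roots have multiplicity at most $d-1$. Hence $h_k=O(k^{d-2}\rho^k)$.

If $\gamma<1$, then $\sum\mu_lz^l$ is entire and is not a polynomial. If $\gamma=1$, it has radius of convergence $1/\rho$, while $\mu_l=O(\rho^l/l)$ excludes a pole on that circle. In both cases it is not rational.

By (H), some Hankel determinant of $(\mu_l)$ of size $K\ge K_0$ is nonzero. For fixed $\gamma$, these determinants are polynomials in $\beta$. By Hilbert's basis theorem, finitely many of them already have no common real zero with $\beta\ne0$. Since $\gamma$ has finitely many possible values, we may take $K\le K_1(d,K_0)$.

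*Distinct nodes.* Keep $\mu_0,\dots,\mu_{2K-2}$, and now treat $\mu_{2K-1}$ as a free real number. The monic orthogonal polynomial of degree $K$ for these moments has the form $p=p_0+\mu_{2K-1}p_1$. The polynomials $p_0$ and $p_1$ are independent, and both are orthogonal to all polynomials of degree at most $K-2$.

They have no common root $z$. Otherwise $p_0/(x-z)$ and $p_1/(x-z)$ would be independent vectors orthogonal to the hyperplane of multiples of $x-z$, in the $K$-dimensional space where the Hankel form is nondegenerate. We can therefore fix $\mu_{2K-1}$ so that $p$ has simple roots $\lambda_j$. Then
$$\mu_l=\sum_{j=1}^Ka_j\lambda_j^l\quad(0\le l<2K),\qquad a_j\ne0.\tag{5}$$

The map $(a,\lambda)\mapsto\mu$ in (5) has a local analytic inverse that respects conjugation. Testing its differential against $p(x)^2/(x-\lambda_j)$ gives
$$\frac{\partial\lambda_j}{\partial\mu_{2K-1}}=\frac1{a_jp'(\lambda_j)^2}\ne0.\tag{6}$$

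*The family.* Let $\mathcal W$ be spanned by $t^l\delta^k$ with $k<d$ and $l<2K-1-d$. It lies in $\mathcal P_{2K-3}$ and contains no nonzero multiple of $q$. Consider $K$ branches of length $d$:
$$B=\sum_{j=1}^K[u^{d-1}]A_je^{X\Lambda_j+uY}=\sum_{l\ge0}\frac{X^l}{l!}[u^{d-1}]\,\Gamma_l(u)e^{uY},\qquad\Gamma_l=\sum_jA_j\Lambda_j^l.$$
For $P$ in the unit ball of $\mathcal W$, we require
$$B\equiv g^\epsilon+\epsilon^{2K-2}P(X/\epsilon,Y/\epsilon^\gamma)\pmod{X^{2K-1}}.\tag{7}$$

This prescribes $\Gamma_0,\dots,\Gamma_{2K-2}$ modulo $u^d$. As $\epsilon\to0$, the last term of (7) tends to zero uniformly in $P$, so these data converge and $\Gamma_l(0)\to\mu_l$. Set $\Gamma_{2K-1}=\mu_{2K-1}+\zeta u$ and apply the local inverse of (5). This solves (7) continuously in $P$.

By (6), a fixed real $\zeta$ makes the limits of all $-\Lambda_j'(0)$ avoid $\mathcal C\cup\{0\}$. In the variables $(t,\delta)$, the branch data become $\epsilon\Lambda_j(0)$ and $\epsilon^{1-\gamma}\Lambda_j'(0)$. So (3) holds for small $\epsilon$.

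On $\mathcal R$ we have $g^\epsilon=g$, and (7) gives $\epsilon^{2-2K}(B-g)=P+O(\epsilon)$. The two exponentials in $g$ are the pair set aside, and the total order is $dK+2$. ∎

### A.4 Three auxiliary lemmas

**Lemma 10.** For any $J$ and $\varepsilon>0$, a nonzero real sum of at most $(1+\varepsilon)(m-g_J(\mathcal T))+C(J,\varepsilon)$ exponentials vanishes on $\mathcal T$.

*Proof.* A product $f_0=\prod_{j=1}^J\sin(\omega_j(t-t_j))$ vanishes on the $J$ grids. Let $\mathcal X_k=\{\sum n_j\omega_j:n_j\in\mathbb Z,\ |n_j|\le k\}$. Since $|\mathcal X_k|\le(2k+1)^J$, some $k$ bounded in terms of $J$ and $\varepsilon$ satisfies $|\mathcal X_{k+1}|\le(1+\varepsilon)|\mathcal X_k|$.

Let $a$ be the least integer with $a|\mathcal X_k|>m-g_J(\mathcal T)$. The real sums with exponents in $\{1,\dots,a\}+i\mathcal X_k$ form a space of dimension $a|\mathcal X_k|$. Some nonzero member $f_1$ therefore vanishes at all the remaining times. The product $f_0f_1$ has at most $a|\mathcal X_{k+1}|$ terms. ∎

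Say that a family $F$ *fills* $\mathcal R$ if it is indexed by $[-1,1]^{\mathcal R}$ and there are nonzero constants $c_t$ with
$$|c_tF_\theta(t)-\theta_t|<1\qquad\text{for all }\theta\text{ and all }t\in\mathcal R.\tag{8}$$
By compactness, (8) survives small uniform perturbations. By Brouwer's theorem, $F|_{\mathcal R}$ attains every sufficiently small vector.

Suppose that $\mathcal W$ restricts injectively to $\mathcal R$. Its *pivots* are the times that occur as the latest time in $\mathcal R$ at which some member of $\mathcal W$ is nonzero. There are $\dim\mathcal W$ pivots, and $\mathcal W$ restricts isomorphically to them.

**Lemma 11.** Let $\mathcal W$ have cost $s$ on $\mathcal R$ and pivot set $\mathcal B$, and let $\mathcal R'\subseteq\mathcal R$. If $F$ fills $\mathcal R'\setminus\mathcal B$, then $F+e^{\sigma t}H$ fills $\mathcal R'$ for some regular family $H$ of order $s$. We may take $\sigma$ arbitrarily large, and all $|\lambda_j|,|\eta_j|$ in $H$ arbitrarily small.

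*Proof.* For each pivot $p$, choose $P_p\in\mathcal W$ equal to $1$ at $p$ and to $0$ at all later times in $\mathcal R$. As $\sigma\to\infty$, the function $e^{\sigma(t-p)}P_p$ tends on $\mathcal R$ to the indicator of $p$.

Fix a large $\sigma$, and then use Definition 4. This makes $e^{\sigma t}H_\theta$ uniformly as close as we wish to the vector that equals $\theta-F_\theta$ on $\mathcal R'\cap\mathcal B$ and zero elsewhere. ∎

**Lemma 12.** Let $\mathcal T$ lie in an interval of length $\Delta$, and let $\mathcal L$ be the line $\ell=\delta-ct-c'=0$. Suppose that a family $H$ of order $s$ fills $\mathcal R\setminus\mathcal L$. Suppose also that $K$ of its terms, closed under conjugation, always have nonzero amplitudes and distinct exponents $\lambda_j+ic\eta_j$, with imaginary parts of modulus below $\pi/\Delta$. If $|\mathcal R\cap\mathcal L|\le2K$, then a family of order $2s$ fills $\mathcal R$.

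*Proof.* Write $H=\sum a_je^{z_j}$. By (P), each $v\in[-1,1]^{\mathcal R\cap\mathcal L}$ is the restriction of a sum $V=\sum(b_j+b_j't)e^{z_j}$ over the $K$ terms, with conjugate-symmetric coefficients. The coefficients of least norm are continuous in $(\theta,v)$.

For the other terms, read $b_j$ and $b_j'/a_j$ as zero. Put
$$F=\operatorname{Im}\Big[e^{i\eta\ell}\sum_j(a_j+i\kappa b_j)\,e^{z_j+i\kappa(b_j'/a_j)t}\Big]=\sin(\eta\ell)H+\kappa\cos(\eta\ell)V+O(\kappa^2).$$
This is a family of order $2s$. Choose $\eta$ so that $\sin(\eta\ell)\ne0$ on $\mathcal R\setminus\mathcal L$. On that set, (8) holds for small $\kappa$ after dividing the old constants by $\sin(\eta\ell)$. On $\mathcal R\cap\mathcal L$, it holds with $c_t=1/\kappa$. ∎

### A.5 Proof of Theorem 6

Add to $\mathcal T$ one more integer combination $t^*$ of the periods, and apply the preceding definitions to the enlarged schedule $\mathcal T^*$.

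Given $\varepsilon$, choose $h$ large and put $J=2h-2$. Next choose $K_0$ large in terms of $J$ and $\varepsilon$. We use Lemma 5(ii) with $K=K_0$. Let $D\ge J$ bound the degrees of the spaces in Lemma 5(ii) and (iii) for all $d\le J$. Below, $C$ denotes constants depending only on $\varepsilon$.

**Step 1: removing blocks.** Start with $\mathcal R=\mathcal T^*$. While $\mathcal P_J$ restricts injectively to $\mathcal R$, remove its pivots. Each such block has cost $h(h+1)$.

Eventually a nonzero squarefree polynomial $q$ of degree at most $J$ vanishes on $\mathcal R$. Call this first polynomial $q_{\rm in}$. Then repeat the following, always using the first rule that applies.

1. If a real irreducible factor $q_1$ of $q$ has at most $JD$ zeros in $\mathcal R$, remove one at a time the points at which $q/q_1\ne0$. Replace $q$ by $q/q_1$.
2. If $\deg q\le1$, stop.
3. Remove the pivots of a space from Lemma 5. Use part (iii) if the periods are generic and $q$ is not a product of parallel lines. Otherwise use part (ii).

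Each point removed by rule 1 is isolated within the current $\mathcal R$ by a polynomial $(q/q_1)\prod(t-t')$ of degree at most $J+JD$. By Lemma 5(i), it forms a block of bounded cost, which we take to be at least $3$. There are at most $J^2D$ such blocks.

In rule 3, Bézout's theorem shows that every polynomial in $\mathcal P_D$ vanishing on $\mathcal R$ is divisible by $q$. Thus $\mathcal W$ restricts injectively. Also, every factor of $q$ has real zeros, so $q$ is a polynomial in one affine function only if it is a product of parallel lines.

For generic periods, we must check that $q$ contains $\delta^d$, where $d=\deg q$. Up to scale, $q$ is the only polynomial in $\mathcal P_d$ vanishing on $\mathcal R$. We may therefore take its coefficients in the field generated by all $\tau_j$ and $\delta_j$.

For each integer $k$, this field has an automorphism $\varphi$ that sends $\tau_j$ to $\tau_j+k\delta_j$ and fixes $\delta_j$. By uniqueness, $q^\varphi(t+k\delta,\delta)$ is proportional to $q$. If the leading form satisfied $q^*(0,1)=0$, it would follow that $q^*(-k,1)=0$ for every $k$. This is impossible.

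The process produces blocks $\mathcal B_1,\dots,\mathcal B_p$ with costs $s_j\le C$. Let $\mathcal R_k$ be the set left after $k$ blocks. The final set $\mathcal R_p$ is either empty or lies on a line $\mathcal L$, which is then a component of every $q$ used. In the first case put $\mathcal L=\varnothing$.

**Step 2: comparing costs and sizes.** For generic periods, give weight $2/3$ to the points on linear components of $q_{\rm in}$, and weight $1/2$ to all other points. For other periods, give every point weight $2/3$. Write $w$ for total weight. In the two cases, respectively,
$$w(\mathcal T^*)\le\frac m2+\frac b6+1,\qquad w(\mathcal T^*)\le\frac{2m}3+1.\tag{9}$$

A subspace of $\mathcal P_k$ has at most $k+1$ pivots on a line. The blocks not produced by rule 1 therefore satisfy the following.

| Part of Lemma 5 | Cost $s$ | Size of $\mathcal B$ | Points on $\mathcal L$, at most |
|---|---|---|---|
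| (i) | $h(h+1)$ | $h(2h-1)$ | $2h-1$ |
| (ii) | $\lceil d/2\rceil(K+1)$ | $d(K-d)$ | $K$ |
| (iii) | $dK+2$ | $d(2K-1-d)$ | $2K$ |

Every block, including those of rule 1, has $|\mathcal B|\le2(s-2)$. For large $h$ and $K_0$, the blocks in the table also satisfy
$$s\le(1+\varepsilon)w(\mathcal B),\qquad2s\le(1+\varepsilon)\Big(w(\mathcal B\setminus\mathcal L)+\frac43(s-2)\Big).\tag{10}$$
To verify (10), compare leading terms.

- For (i), use $s\sim h^2$, $|\mathcal B\setminus\mathcal L|\sim2h^2$ and weights at least $1/2$.
- For (ii), all weights are $2/3$. Use $\lceil d/2\rceil\le2d/3$ and $\lceil d/2\rceil\le d-1$.
- For (iii), the first inequality is immediate, as is the second when $\mathcal L=\varnothing$. For $d\ge3$, the second follows from $d-1\ge2d/3$. If $d=2$ and $\mathcal L\ne\varnothing$, both components are lines and all weights are $2/3$. The two leading terms are then equal to $4K$.

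**Step 3: constructing a vanishing sum.** We claim that a nonzero real sum of at most
$$(1+\varepsilon)w(\mathcal T^*)+C\tag{11}$$
exponentials vanishes on $\mathcal T$. Consider the condition
$$|\mathcal R_k\cap\mathcal L|\le2\sum_{j>k}(s_j-2).\tag{12}$$
If it fails for $k=0$, then $\mathcal L$ contains more than half of $\mathcal T^*$. Lemma 10 then gives the claim.

Otherwise, let $k\le p$ be the largest index satisfying (12). By maximality,
$$2\sum_{j>k}(s_j-2)\le|\mathcal R_k\cap\mathcal L|+C.\tag{13}$$

Apply Lemma 11 to $\mathcal B_p,\dots,\mathcal B_{k+1}$, in that order, ignoring the points on $\mathcal L$. Choose the shifts $\sigma$ at least $1$ apart and the unshifted exponents sufficiently small. This gives a family of order $\sum_{j>k}s_j$ that fills $\mathcal R_k\setminus\mathcal L$. It has at least $\sum_{j>k}(s_j-2)$ terms of the kind required in Lemma 12.

By (12) and Lemma 12, a family of twice that order fills $\mathcal R_k$. If $k=p$, then $\mathcal R_k$ is empty and this stage is omitted. Now apply Lemma 11 to $\mathcal B_k,\dots,\mathcal B_1$. We obtain a family filling $\mathcal T^*$, of order
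$$N=\sum_{j\le k}s_j+2\sum_{j>k}s_j.$$
Points on $\mathcal L$ have weight $2/3$, so (10) and (13) bound $N$ by (11).

By (K), replace each $e^{i\eta_j\delta}$ by a sufficiently close $e^{i\omega_jt}$, respecting conjugation. Condition (8) persists. Some member of the new family therefore vanishes on $\mathcal T$ and is nonzero at $t^*$. It is a real sum of at most $N$ exponentials, which proves the claim.

For an identifying schedule, Lemma 2 shows that both (11) and the bound in Lemma 10 are at least $2n$. Together with (9), this gives (a) and (b) after renaming $\varepsilon$. Adding the first inequality of (a) to three times (b) gives the constant $7/2$. The last assertion follows from $b\le Jg_1(\mathcal T)$. ∎
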